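# A Short Proof of Strong Convergence for an Inertial and Relaxed Projection Algorithm for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of N. V. Hung's strong convergence theorem for a self-adaptive relaxed CQ algorithm with alternated inertia and a conjugate-gradient-type direction. The hypotheses are the original ones: the problem is solvable, the constraints are sublevel sets of weakly lower semicontinuous convex functions whose subdifferentials are bounded on bounded sets, and the parameters satisfy Hung's conditions. We show that the whole sequence converges in norm to the minimum-norm solution. The proof rests on a single one-step energy inequality. It needs no preliminary bound on the iterates, no separate analysis of the even and odd subsequences, and no lemma of Maingé or He–Yang type.

*Key words and phrases:* Split Feasibility Problem; Relaxed CQ Algorithm; Alternated Inertia; Energy Inequality; Minimum-Norm Solution

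*2020 Mathematics Subject Classification:* 47J25, 65K10, 90C25

## 1. Introduction

Consider a bounded linear operator $\mathcal F:\mathcal H_1\to\mathcal H_2$ between real Hilbert spaces, and closed convex sets $\mathcal C\subseteq\mathcal H_1$ and $\mathcal Q\subseteq\mathcal H_2$. The *Split Feasibility Problem* of Censor and Elfving [6] asks for a point of

$$\Omega:=\{u\in\mathcal C\mid \mathcal Fu\in\mathcal Q\}. \tag{1.1}$$

The basic method for this problem is the CQ iteration of Byrne [5],

$$x^{k+1}=P_{\mathcal C}\big(x^k-\gamma\mathcal F^*(I-P_{\mathcal Q})\mathcal Fx^k\big),\qquad 0<\gamma<2/\|\mathcal F\|^2 .$$

Wang and Xu [19] obtained strong convergence to the minimum-norm solution by inserting a factor $1-\alpha_k$ before the projection onto $\mathcal C$. Their conditions on $\alpha_k$ were weakened in [22].

Exact projections can be avoided when

$$\mathcal C=\{x\in\mathcal H_1\mid g(x)\le0\},\qquad \mathcal Q=\{y\in\mathcal H_2\mid h(y)\le0\}, \tag{1.2}$$

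with $g$ and $h$ convex and weakly lower semicontinuous. Following Fukushima [9], Yang [21] projected instead onto

$$\mathcal C^k=\{x\mid g(x^k)+\langle\xi^k,x-x^k\rangle\le0\},\qquad \xi^k\in\partial g(x^k), \tag{1.3}$$

$$\mathcal Q^k=\{y\mid h(\mathcal Fx^k)+\langle\zeta^k,y-\mathcal Fx^k\rangle\le0\},\qquad \zeta^k\in\partial h(\mathcal Fx^k). \tag{1.4}$$

López et al. [14] then gave a step size that does not involve $\|\mathcal F\|$. Later variants use the alternated inertia of Mu and Peng [16] (see [1, 17, 18]) or conjugate-gradient-type directions (see [7]).

Hung [11] combined these devices in Algorithm 3.1 below. His main result, [11, Theorem 3.1 and Remark 3.1], states that the iterates converge strongly to $P_\Omega(0)$ under conditions (A1)–(A4) and (C1)–(C7) of Section 3. His proof is the only one we know. It first bounds the directions and the iterates, then derives two different recursions from $x^{2k}$ to $x^{2k+2}$, and finally applies a lemma of He and Yang [10], which belongs to the line of arguments initiated by Maingé [15]. General theorems on Halpern iterations, such as [3, Theorem 5.3], do not apply directly, because the algorithm carries information from earlier steps.

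We prove the same theorem, under the same conditions, using three observations:

- Along the extrapolated points, the inertia only changes a relaxation parameter, and (C4) pays for the remaining error. One inequality therefore covers every index.
- The previous search direction can be included in the energy, so it need not be bounded beforehand.
- The residual $R_k$ of a step can be kept in the recursion as a penalty. The error term then has the form $\|P_\Omega(0)\|^2-\|s^k\|^2-\mu R_k/\alpha_k+o(1)$, where $s^k$ is the point being projected and $\mu>0$. Its upper limit is nonpositive by the minimality of $\|P_\Omega(0)\|$.

These ideas have antecedents. Iutzeler and Hendrickx [12, Section 3.3] pointed out the link between alternated inertia and alternated relaxation. Energies with memory terms are customary for inertial methods; see [2]. Our last step is a discrete counterpart of the argument of Cominetti, Peypouquet and Sorin [8] for Tikhonov-regularized subgradient flows. The fact that a subsequence violating a lower bound on the norm is automatically bounded is also used by Li, He and Xiao [13, proof of Theorem 3.3]. The step-size estimate and the feasibility test for weak limits are the standard ones from [14, 21]. Our contribution is the inequality in Proposition 3.1 and the proof it yields.

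Section 2 collects the elementary tools, and Section 3 contains the algorithm and the proof. Section 4 compares the argument with that of [11] and gives an example. Section 5 is a brief summary.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. In a real Hilbert space $\mathcal H$, for all $x,y\in\mathcal H$, $\lambda\in\mathbb R$ and $t\ge0$,

$$\|(1-\lambda)x+\lambda y\|^2=(1-\lambda)\|x\|^2+\lambda\|y\|^2-\lambda(1-\lambda)\|x-y\|^2, \tag{2.1}$$

$$\|x+ty\|^2\le(1+t)\big(\|x\|^2+t\|y\|^2\big). \tag{2.2}$$

Both follow by expanding the squares, using $2\langle x,y\rangle\le\|x\|^2+\|y\|^2$ for (2.2).

**Lemma 2.1** ([4]). *If $\mathcal D\subseteq\mathcal H$ is nonempty, closed and convex, $x\in\mathcal H$ and $u\in\mathcal D$, then $\langle x-P_{\mathcal D}x,\,P_{\mathcal D}x-u\rangle\ge0$. Consequently,*

$$\|P_{\mathcal D}x-u\|^2\le\|x-u\|^2-\|x-P_{\mathcal D}x\|^2 .$$

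The only fact we need about real sequences is the following well-known one (see Xu [20]).

**Lemma 2.2.** *Let $E_k\ge0$ and $p_k\in(0,1)$, with $\sum_k p_k=\infty$. If $E_{k+1}\le(1-p_k)E_k+p_kq_k$ for all large $k$ and $\limsup_k q_k\le0$, then $E_k\to0$.*

*Proof.* Given $\tau>0$, we have $E_{k+1}-\tau\le(1-p_k)(E_k-\tau)$ for all large $k$. Iterating and using $\prod_k(1-p_k)=0$ gives $\limsup_k E_k\le\tau$. ■

## 3. Main Result

We keep the hypotheses of [11] and their labels.

**Assumptions.**

- **(A1)** $\mathcal C$ and $\mathcal Q$ have the form (1.2), with $g$ and $h$ convex and weakly lower semicontinuous.
- **(A2)** $\partial g$ and $\partial h$ map bounded sets to bounded sets.
- **(A3)** $\mathcal F$ is linear and bounded.
- **(A4)** $\Omega\ne\emptyset$.

The conditions on the parameters are:

- **(C1)** $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.
- **(C2)** $\eta_k\in(0,1)$ and $\eta_k/\alpha_k\to0$.
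- **(C3)** $\delta_k\in(0,1)$ and $\liminf_k\delta_k>0$.
- **(C4)** $0<\theta_k<\dfrac{1-\delta_{k-1}}{\delta_{k-1}(1+\delta_k)}$.
- **(C5)** $\varepsilon>0$, $\rho_k\in(0,2/\varepsilon)$ and $\inf_k\rho_k(2/\varepsilon-\rho_k)>0$.
- **(C6)** $\widetilde\rho_k\in(0,4)$ and $\liminf_k\widetilde\rho_k(4-\widetilde\rho_k)>0$.
- **(C7)** $\beta_k\in[0,1/2)$ and $\beta_k\le\alpha_k^2$.

As in [11], the subgradients in (1.3)–(1.4) are understood to exist, which is automatic for real-valued $g$ and $h$. They may be chosen arbitrarily. The subgradient inequality gives $\mathcal C\subseteq\mathcal C^k$ and $\mathcal Q\subseteq\mathcal Q^k$. Put

$$f_k(x):=\tfrac12\|(I-P_{\mathcal Q^k})\mathcal Fx\|^2,\qquad\text{so that}\qquad \nabla f_k(x)=\mathcal F^*(I-P_{\mathcal Q^k})\mathcal Fx .$$

For $\rho>0$, we abbreviate the adaptive gradient step by

$$G_k(x,\rho):=\begin{cases}\dfrac{\rho f_k(x)}{\|\nabla f_k(x)\|^2}\,\nabla f_k(x),&\nabla f_k(x)\ne0,\\[2mm] 0,&\nabla f_k(x)=0.\end{cases}$$

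**Algorithm 3.1** ([11]). Take $\beta\in(0,1]$, parameters as in (C1)–(C7), and $x^0,x^1\in\mathcal H_1$. Let $d^0:=-G_0(x^0,\widetilde\rho_0)$ and $t_k:=\beta\beta_k$. For $k=1,2,\dots$, compute:

**Step 1.** $w^k:=x^k+e^k$, where $e^k:=0$ for even $k$ and $e^k:=\theta_k(x^k-x^{k-1})$ for odd $k$.

**Step 2.** $a^k:=G_k(x^k,\varepsilon\rho_k)$ and $y^k:=(1-\eta_k)(w^k-a^k)$.

**Step 3.** $b^k:=G_k(y^k,\widetilde\rho_k)$, $\ d^k:=-b^k+t_kd^{k-1}$ and $v^k:=y^k+d^k$.

**Step 4.** $s^k:=(1-\alpha_k)v^k$, $\ z^k:=P_{\mathcal C^k}s^k$ and $x^{k+1}:=(1-\delta_k)w^k+\delta_kz^k$.

In the notation of [11], $a^k=\varepsilon\gamma_k\nabla f_k(x^k)$ and $b^k=\widetilde\gamma_k\nabla f_k(y^k)$.

All the above hypotheses are in force throughout this section. Since $\Omega$ is nonempty, closed and convex, we may fix

$$u:=P_\Omega(0).$$

By (C3), (C5) and (C6), there is $\kappa\in(0,1/2]$ such that, for all $k\ge1$,

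$$\delta_k\ge\kappa,\qquad \varepsilon\rho_k\ge\kappa,\qquad \frac{2}{\varepsilon\rho_k}\ge1+\kappa,\qquad \frac4{\widetilde\rho_k}\ge1+2\kappa . \tag{3.1}$$

Set $\mu:=\kappa^2/4$, and let $\lambda_k:=\delta_k$ for odd $k$ and $\lambda_k:=\delta_k(1+\theta_{k+1})$ for even $k$. The *energy*, the *residual* and the *penalized norm* are

$$\begin{aligned}
E_k&:=\|w^k-u\|^2+\lambda_k\|e^k\|^2+\mu\|d^{k-1}\|^2,\\
R_k&:=\|e^k+a^k\|^2+\|a^k\|^2+\|d^k\|^2+\|z^k-s^k\|^2,\\
J_k&:=\|s^k\|^2+\mu R_k/\alpha_k .
\end{aligned}$$

**Lemma 3.1.** *For every $k\ge1$,*

$$\langle a^k,x^k-u\rangle\ge(1+\kappa)\|a^k\|^2,\qquad 2\langle b^k,y^k-u\rangle\ge(1+2\kappa)\|b^k\|^2, \tag{3.2}$$

$$\kappa\,\|(I-P_{\mathcal Q^k})\mathcal Fx^k\|\le2\|\mathcal F\|\,\|a^k\| . \tag{3.3}$$

*Proof.* Let $x\in\mathcal H_1$, $\rho>0$, $G=G_k(x,\rho)$ and $r=(I-P_{\mathcal Q^k})\mathcal Fx$. Since $\mathcal Fu\in\mathcal Q^k$, Lemma 2.1 gives

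$$\langle\nabla f_k(x),x-u\rangle=\langle r,\mathcal Fx-\mathcal Fu\rangle\ge\|r\|^2=2f_k(x).$$

If $\nabla f_k(x)\neq0$, it follows that $\langle G,x-u\rangle\ge(2/\rho)\|G\|^2$. Moreover, $\rho\|r\|^2=2\|G\|\,\|\mathcal F^*r\|$, so $\rho\|r\|\le2\|\mathcal F\|\,\|G\|$. If $\nabla f_k(x)=0$, the display forces $r=0$, and both inequalities are trivial. Apply them to $(x^k,\varepsilon\rho_k)$ and $(y^k,\widetilde\rho_k)$, and use (3.1). ■

The next lemma is the only place where the parity of $k$ matters.

**Lemma 3.2.** *For every $k\ge1$, we have $\kappa\le\lambda_k<1$ and*

$$\|w^{k+1}-u\|^2+\lambda_{k+1}\|e^{k+1}\|^2\le(1-\lambda_k)\|w^k-u\|^2+\lambda_k\|z^k-u\|^2 . \tag{3.4}$$

*Proof.* We claim that

$$w^{k+1}=(1-\lambda_k)w^k+\lambda_kz^k,\qquad e^{k+1}=(\lambda_k-\delta_k)(z^k-w^k),\qquad \lambda_{k+1}(\lambda_k-\delta_k)<1-\lambda_k .$$

For odd $k$, this holds because $\lambda_k=\delta_k$ and $e^{k+1}=0$. For even $k$, we have $w^k=x^k$, so $e^{k+1}=\theta_{k+1}\delta_k(z^k-w^k)$, which gives both identities. The inequality is then (C4) at the index $k+1$, since $\lambda_{k+1}=\delta_{k+1}$.

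As $0\le\lambda_k-\delta_k\le\lambda_k$, the claim implies $\kappa\le\lambda_k<1$ and

$$\lambda_{k+1}\|e^{k+1}\|^2\le\lambda_k(1-\lambda_k)\|z^k-w^k\|^2 .$$

Now (3.4) follows by applying (2.1) to $w^{k+1}-u$. ■

**Lemma 3.3.** $\displaystyle\liminf_{k\to\infty}J_k\ge\|u\|^2$.

*Proof.* We may suppose that $L:=\liminf_kJ_k$ is finite. Along a subsequence with $J_k\to L$, the points $s^k$ are bounded and $R_k\le\alpha_kJ_k/\mu\to0$. Pass to a further subsequence on which $s^k\rightharpoonup\widehat u$, and take all limits below along it.

Since $R_k\to0$, the vectors $a^k$, $e^k$, $d^k$ and $z^k-s^k$ tend to zero. Steps 1–4 give

$$x^k=\frac1{1-\eta_k}\Big(\frac{s^k}{1-\alpha_k}-d^k\Big)+a^k-e^k .$$

As $\alpha_k,\eta_k\to0$, we obtain $x^k-s^k\to0$. Thus $x^k$ is bounded along the subsequence, $x^k\rightharpoonup\widehat u$, and $x^k-z^k\to0$. The inclusions $z^k\in\mathcal C^k$ and $P_{\mathcal Q^k}\mathcal Fx^k\in\mathcal Q^k$, together with (A2) and (3.3), yield

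$$g(x^k)\le\|\xi^k\|\,\|x^k-z^k\|\to0,\qquad h(\mathcal Fx^k)\le\|\zeta^k\|\,\|(I-P_{\mathcal Q^k})\mathcal Fx^k\|\to0 .$$

Since $\mathcal Fx^k\rightharpoonup\mathcal F\widehat u$, weak lower semicontinuity gives $g(\widehat u)\le0$ and $h(\mathcal F\widehat u)\le0$. Hence $\widehat u\in\Omega$, and

$$\|u\|^2\le\|\widehat u\|^2\le\liminf\|s^k\|^2\le L. \qquad ■$$

**Proposition 3.1.** *Let $p_k:=\lambda_k\alpha_k/2$. For every $k\ge1$ with $\alpha_k\le\kappa/4$,*

$$E_{k+1}\le(1-p_k)E_k+2p_k\Big[\Big(1+\frac{\eta_k}{\alpha_k}\Big)\|u\|^2-J_k\Big]. \tag{3.5}$$

*Proof.* By (C7), $t_k\le\alpha_k^2\le\min\{\alpha_k/2,\ \mu/4\}$.

*Estimate for $y^k$.* Since $w^k=x^k+e^k$, expanding the squares gives

$$\|w^k-a^k-u\|^2=\|w^k-u\|^2+\|e^k\|^2-\|e^k+a^k\|^2-2\big(\langle a^k,x^k-u\rangle-\|a^k\|^2\big).$$

By convexity, $\|y^k-u\|^2\le\|w^k-a^k-u\|^2+\eta_k\|u\|^2$. Hence (3.2) implies

$$\|y^k-u\|^2\le\|w^k-u\|^2+\|e^k\|^2-\kappa\big(\|e^k+a^k\|^2+\|a^k\|^2\big)+\eta_k\|u\|^2 . \tag{3.6}$$

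*Estimate for $v^k$.* From (3.2), $\|d^k\|^2\le2\|b^k\|^2+2t_k^2\|d^{k-1}\|^2$ and $2\kappa t_k\le1$, we get

$$\|y^k-b^k-u\|^2\le\|y^k-u\|^2-2\kappa\|b^k\|^2\le\|y^k-u\|^2-\kappa\|d^k\|^2+t_k\|d^{k-1}\|^2 .$$

Apply (2.2) to $v^k-u=(y^k-b^k-u)+t_kd^{k-1}$. Since $(1-\alpha_k)(1+t_k)\le1-\alpha_k/2$, this gives

$$(1-\alpha_k)\|v^k-u\|^2\le\Big(1-\frac{\alpha_k}2\Big)\Big(\|y^k-u\|^2-\kappa\|d^k\|^2+2t_k\|d^{k-1}\|^2\Big). \tag{3.7}$$

*Estimate for $z^k$.* Use Lemma 2.1, then (2.1) for $s^k-u=(1-\alpha_k)(v^k-u)+\alpha_k(-u)$, and finally $(1-\alpha_k)\|v^k\|^2\ge\|s^k\|^2$. The result is

$$\|z^k-u\|^2\le(1-\alpha_k)\|v^k-u\|^2+\alpha_k\big(\|u\|^2-\|s^k\|^2\big)-\|z^k-s^k\|^2 .$$

Inserting (3.7) and (3.6), and noting that $1/2\le1-\alpha_k/2\le1$, we find

$$\begin{aligned}
\|z^k-u\|^2\le{}&\Big(1-\frac{\alpha_k}2\Big)\big(\|w^k-u\|^2+\|e^k\|^2\big)+2t_k\|d^{k-1}\|^2\\
&-\frac\kappa2R_k+(\alpha_k+\eta_k)\|u\|^2-\alpha_k\|s^k\|^2 .
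\end{aligned}\tag{3.8}$$

*Estimate for $E_{k+1}$.* Substitute (3.8) into (3.4) and add $\mu\|d^k\|^2\le\mu R_k$. Because $\lambda_k\kappa/2\ge2\mu$ and $\lambda_k<1$,

$$\begin{aligned}
E_{k+1}\le{}&(1-p_k)\|w^k-u\|^2+\Big(1-\frac{\alpha_k}2\Big)\lambda_k\|e^k\|^2+2t_k\|d^{k-1}\|^2\\
&+\lambda_k\big[(\alpha_k+\eta_k)\|u\|^2-\alpha_k\|s^k\|^2-\mu R_k\big].
\end{aligned}$$

The first line is at most $(1-p_k)E_k$, since $p_k\le\alpha_k/2$ and $2t_k\le\mu/2\le(1-p_k)\mu$. The second line equals the last term of (3.5). ■

**Theorem 3.1.** *Under (A1)–(A4) and (C1)–(C7), the whole sequence $\{x^k\}$ produced by Algorithm 3.1, and in particular $\{x^{2k}\}$, converges strongly to $P_\Omega(0)$.*

*Proof.* By (C1), inequality (3.5) holds for all large $k$, and $\sum_kp_k\ge(\kappa/2)\sum_k\alpha_k=\infty$. By (C2) and Lemma 3.3, the bracket in (3.5) has nonpositive upper limit. Lemma 2.2 therefore gives $E_k\to0$. Since $\lambda_k\ge\kappa$, both $w^k-u$ and $e^k$ tend to zero. Hence $x^k=w^k-e^k\to u$. ■

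**Remark 3.1.** Condition (C6) was used only through $\sup_k\widetilde\rho_k<4$. The bound $\beta_k\le\alpha_k^2$ was used only to obtain $t_k\le\min\{\alpha_k/2,\mu/4\}$ for large $k$. The theorem thus remains true if (C6) is replaced by $\widetilde\rho_k>0$ and $\sup_k\widetilde\rho_k<4$, and (C7) by $0\le\beta_k\le\alpha_k/2$.

## 4. Comparison and Example

The argument in [11] uses three properties that are not among the hypotheses of the theorem. The proof above requires none of them in advance.

1. Lemmas 3.1 and 3.3 of [11] assume that $\{(I-P_{\mathcal Q^k})\mathcal Fy^k\}$ is bounded, and the latter also assumes that $\{y^k-b^k\}$ is bounded. Here boundedness is a consequence of convergence.
2. The two-step recursion of [11] uses $\sum_k\alpha_{2k}=\infty$, and its constants $M_1,M_2$ involve the ratios $\alpha_{2k+1}/\alpha_{2k}$. Our recursion advances one index at a time, so (C1) suffices.
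3. The constant $m_1$ in [11, Proposition 3.1] requires a uniform gap in (C4). Lemma 3.2 needs no gap.

The properties in items 2 and 3 can fail for admissible parameters.

**Example 4.1.** Let $\alpha_k=(k+2)^{-1}$ for odd $k$ and $\alpha_k=(k+2)^{-2}$ for even $k$. Put

$$\eta_k=\beta_k=\alpha_k^2,\qquad \delta_k=\frac12,\qquad \theta_k=\frac23-\frac1{k+2},\qquad \varepsilon=\beta=\rho_k=\widetilde\rho_k=1 .$$

Conditions (C1)–(C7) hold, and (3.1) holds with $\kappa=1/2$. However,

$$\sum_k\alpha_{2k}<\infty,\qquad \frac{\alpha_{2k+1}}{\alpha_{2k}}\to\infty,\qquad (1-\delta_k)-\delta_k\theta_{k+1}(1+\delta_{k+1})=\frac{3}{4(k+3)}\to0 .$$

Theorem 3.1 still gives $x^k\to P_\Omega(0)$ for every problem satisfying (A1)–(A4).

## 5. Conclusion

Under (A1)–(A4) and (C1)–(C7), strong convergence of Hung's algorithm follows from the one-step inequality (3.5) and the lower bound of Lemma 3.3. The energy absorbs the inertial and conjugate-gradient terms, while the penalized norm replaces both the boundedness argument and the He–Yang lemma. The proof covers the full parameter range stated in [11].
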